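# The Shortest Round Under Waiting-Time Constraints in Client-Edge-Cloud Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weakly synchronous client-edge-cloud Federated Learning gives each node an integer aggregation frequency so that nodes reach each barrier at nearly the same time. The FedAda formulation expresses this goal as bounds on the average wait at each barrier. We ask how long a global round must be before these bounds can be met at all, when computation and upload times are constant within the round. First, suppose these times are drawn independently from bounded, compactly supported densities, each edge serves a fixed number of clients (at least two), and the tolerances are small and fixed. Then the shortest round grows linearly, in probability, with the number of edges, whereas a single server needs an exponentially long round. Second, for almost every fixed network with at least two edges and more clients than edges, we find the exact exponent of the shortest round as both tolerances vanish together. It depends on whether edge rounds may be padded. With padding, the best possible exponent requires one edge to serve twice as many clients as each of the others. Third, deciding whether a round of given length suffices is NP-complete even with four clients, although the single-server problem is polynomial for any fixed number of clients.**

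***Index Terms*—Aggregation frequency, client-edge-cloud, Diophantine approximation, federated learning, waiting time.**

## I. Introduction

Federated Learning (FL) [1] alternates local training with model averaging. Client-edge-cloud FL (CEC-FL) [2] averages in two tiers, so each global round contains several barriers at every edge and one at the cloud. When devices differ in speed, the fast ones wait at these barriers.

Luo et al. [3] address this with FedAda, which lets each client perform its own number of local steps and each edge its own number of local aggregations. Their problem P1 minimizes training time subject, among other conditions, to upper bounds on the average waiting time in both tiers. Their algorithm rounds quotients of times down to integers. This keeps a client's wait below one of its steps and an edge's wait below one of its rounds, but it does not enforce the prescribed bounds.

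We therefore ask: *how long must a round be for the waiting constraints to be feasible, and does the edge tier help?* A client can finish only on an arithmetic progression of times, so one barrier poses a problem of simultaneous Diophantine approximation. A second tier multiplies two integer choices, which changes the answer. Our contributions are as follows.

- For random networks with $M$ edges of a fixed size $n\ge2$ and small fixed tolerances, the shortest round has order $M$ in probability. The same $N=nM$ clients under one server need a round longer than $2^N$ (Theorem 1).
- Let $M\ge2$, let the edge sizes be $n_1\ge\dots\ge n_M$ with $n_1\ge2$, and let both tolerances equal $\varepsilon\to0$. For almost every choice of times, the shortest round is $\varepsilon^{-(N-1)+o(1)}$ if each edge round ends with its last client. If edge rounds may be padded, as the inequalities in P1 permit, the exponent falls to
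$$\theta=\max_{1\le k\le M}\frac{n_1+2(n_2+\dots+n_k)}{k}-1$$
(Theorem 2). Equal edge sizes do not minimize this expression.
- NP-hardness of P1 is asserted without proof in [3]. We prove it for one round, zero tolerances and four clients (Theorem 3). We also give an exact algorithm for unpadded rounds that is nearly quadratic, in probability, on the random networks above.

These results concern timing and make no claim about model accuracy. As in P1, the tolerances apply to each barrier separately. Theorem 1 also shows that this is essential: bounding the wait accumulated over a whole global round restores the exponential lower bound.

Section II reviews earlier work. Sections III and IV describe the system and the problem. Section V analyzes the shortest round, and Section VI studies its computation. Section VII applies the results to the network size used in [3], and Section VIII concludes.

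## II. Related Work

HierFAVG [2] and hierarchical SGD [4] study how aggregation frequencies affect convergence. ESync [5], RAF [6] and FedAda [3] adapt frequencies to device speeds in order to reduce waiting. The closest systems work is ElasticBSP [7], which places a single barrier where the predicted completion times of the workers are closest together. Our algorithm extends its sweep over completion times to two tiers. In real-time scheduling, Ripoll and Ballester-Ripoll [8] shorten a hyperperiod by letting periods vary within intervals. Padding uses the same mechanism, but here the intervals themselves come from an approximation problem.

For a single barrier, the exponent $N-1$ is classical. It follows from metric Diophantine approximation [9] and from filling-time estimates for linear flows on a torus [10], of which Lemma 3 is a standard instance. We borrow two further ideas. One is Rudin's fourth-moment estimate for sets with distinct pairwise sums [11]. The other is the second-moment argument used to show that a set of multiples has full density [12].

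Simultaneous approximation is NP-hard when the number of periods grows [13], [14], while integer programming in fixed dimension is polynomial [15]. Hardness with a fixed number of variables is known for quadratic congruences [16] and for systems of divisibility conditions [17]. Our reduction starts from [16] and uses Robinson's device of obtaining a square from the least common multiple of consecutive integers [18].

In summary, earlier results describe one barrier, or prescribed intervals of periods. To our knowledge, none determines the shortest feasible round for nested barriers.

## III. Overview of the CEC-FL System

### A. Training Process

A cloud server coordinates $M$ edges. Edge $i$ serves a set $\mathcal A_i$ of $n_i$ clients, and $N=\sum_i n_i$. In one edge round, client $j$ performs $p_j$ local steps and uploads its model. Edge $i$ completes $q_i$ such rounds and then uploads to the cloud. All clients participate.

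### B. Basic Idea

One client produces completion times of bounded density, so many clients rarely finish together. An edge has more freedom. Every round length $\Gamma$ that suits its clients supplies the whole progression $\Gamma,2\Gamma,3\Gamma,\dots$. The reciprocals of the suitable lengths have a divergent sum, and so a typical edge can finish very near almost any late deadline. The difficulty comes from rare edges whose clients have nearly commensurate step times. These edges determine the shortest round of a large network.

## IV. Minimizing the Round Length: Problem Formulation

### A. Round Time Model

Client $j$ needs time $\mu_j>0$ per step and $\beta_j\ge0$ per upload. Edge $i$ needs time $b_i\ge0$ per upload. As in [3], these times are constant during the round, and download and averaging times are ignored. The edge round lengths $\Gamma_i$ and the global round length $t$ satisfy

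$$\Gamma_i\ge\max_{j\in\mathcal A_i}(p_j\mu_j+\beta_j),\qquad t\ge\max_i(q_i\Gamma_i+b_i).\tag{1}$$

Equations (6)–(9) of [3] define both lengths by equality, and we call such schedules *unpadded*. Problem P1 uses the inequalities (10)–(11) of [3], which give *padded* schedules. We treat both.

### B. Mathematical Formulation

*Decision Variables:* The frequencies $p_j$ and $q_i$ are positive integers.

*Waiting Constraints:* Following (13)–(14) of [3], we require

$$\frac1{n_i}\sum_{j\in\mathcal A_i}(\Gamma_i-p_j\mu_j-\beta_j)\le\varepsilon_c\quad\text{for every }i,\tag{2}$$

$$\frac1M\sum_{i}(t-q_i\Gamma_i-b_i)\le\varepsilon_e.\tag{3}$$

*Objective:* Let $T_{\rm un}$ and $T_{\rm pad}$ be the least feasible $t$ in the two models, so that $T_{\rm pad}\le T_{\rm un}$. This is P1 for one round when its convergence and budget constraints do not bind.

In a *flat* network, all clients report to one server. The round length is then a single $\Gamma$ subject to (2).

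## V. Analysis of the Shortest Round

*Assumption 1 (Random Network):* All $\mu_j$, $\beta_j$ and $b_i$ are independent. Each of the three families has a common bounded density with compact support in $(0,\infty)$. The step times lie in $[\mu_-,\mu_+]$.

Independent uniform step times and bandwidths, as simulated in [3], satisfy this assumption. Below, $c$ and $C$ denote positive constants that may change from line to line.

The *completion times* of client $j$ are $p\mu_j+\beta_j$ for $p\ge1$. A time $x$ is *$r$-close* for $j$ if it lies within $r$ of $\beta_j+\mu_j\mathbb Z$. It is *$r$-aligned* for a group if every member has a completion time in $[x-r,x]$. We use two elementary facts.

First, suppose $x$ does not depend on $\beta_j$. Given all other variables, the remainder $r_j(x)=(x-\beta_j)\bmod\mu_j$ has density at most a constant $C_0$. In particular,

$$\Pr(x\text{ is }r\text{-close for }j)\le2C_0r.\tag{4}$$

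Second, consider $n$ clients and put $\nu_j=1/\mu_j$ and $\phi_j=\beta_j/\mu_j$. For $r\le\mu_-$, let $\chi\ge0$ be a smooth function on $\mathbb R^n/\mathbb Z^n$ with integral one and support in $(0,r/\mu_+)^n$. Let $w$ be a probability density supported beyond all first completion times. If its support has no $r$-aligned point, then $\int\chi(x\nu-\phi)w(x)\,dx=0$. Expanding $\chi$ in a Fourier series gives

$$\sum_{k\in\mathbb Z^n\setminus\{0\}}|\hat\chi(k)|\,|\hat w(k\cdot\nu)|\ge1.\tag{5}$$

### A. Three Lemmas

Consider one edge with $n\ge2$ clients and upload time $b$, and fix $0<\varepsilon_c\le\min\{1,\mu_-\}$. Let $G$ be the set of its unpadded round lengths that satisfy (2). Its least possible wait at deadline $t$ is

$$W(t)=\min\{t-b-q\Gamma:\ \Gamma\in G,\ q\ge1,\ q\Gamma\le t-b\},$$

with $W(t)=\infty$ if this set is empty. If $x$ is $\varepsilon_c$-aligned, then $G$ meets $[x-\varepsilon_c,x]$.

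*Lemma 1:* Under Assumption 1, there is a constant $C$, depending only on $n$, $\varepsilon_c$ and the densities, such that whenever $m=\min\{s,t/s\}\ge C$,

$$\Pr(W(t)>s)\le Cs^{-1}m^{-1/6}.$$

*Proof:* Condition on $b$, and put $u=t-b$, $Q=m^{1/3}/3$ and $h=s/(4Q)$. For large $m$ we have $u\ge8sQ^3$ and $2Q\le s/2$. Let $\mathcal P$ be the set of primes in $(Q,2Q]$. Chebyshev's estimate gives $|\mathcal P|\ge cQ/\log Q$.

For $q\in\mathcal P$, let $J_q=[u/q-h,\,u/q]$. These intervals lie to the right of $s$, and hence beyond all first completion times. If some $J_q$ contains an $\varepsilon_c$-aligned point, the corresponding $\Gamma\in G$ satisfies

$$0\le u-q\Gamma\le2Q(h+\varepsilon_c)\le s.$$

Thus $W(t)>s$ implies (5) for $w=(|\mathcal P|h)^{-1}\sum_q\mathbf 1_{J_q}$.

For $k\ne0$, the variable $k\cdot\nu$ has a density bounded uniformly in $k$. Also, $\sum_k|\hat\chi(k)|<\infty$. Markov's inequality, the triangle inequality in $L^4$ and Plancherel's identity therefore give

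$$\Pr(W(t)>s\mid b)\le C\int|\hat w|^4=C\int(w*w)^2\le C\,\|w*w\|_\infty.$$

The sums $1/q+1/q'$ are distinct for distinct unordered pairs of odd primes. Indeed, $q$ divides the reduced denominator of $1/q+1/q'$, and it does not divide that of $1/r+1/r'$ unless $q\in\{r,r'\}$. Distinct sums from $\mathcal P$ thus differ by at least $(2Q)^{-4}$.

Since $u(2Q)^{-4}\ge2h$, the intervals $J_q+J_{q'}$ have disjoint interiors for distinct unordered pairs. Consequently,

$$\|w*w\|_\infty\le\frac{2}{|\mathcal P|^2h}\le\frac{C\log^2Q}{Qs}\le Cs^{-1}m^{-1/6}.\qquad\blacksquare$$

Lemma 1 controls long waits. The next lemma shows that the typical wait vanishes.

*Lemma 2:* Under Assumption 1, let $t$ be uniform on $[\tau,2\tau]$ and independent of the network. For each $s>0$, $\Pr(W(t)>s)\to0$ as $\tau\to\infty$.

*Proof:* Almost surely, $\nu_1,\dots,\nu_n$ are rationally independent and $\phi_1$ is irrational. Fix such an edge, and let $\Gamma_p=p\mu_1+\beta_1$.

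By Weyl's equidistribution theorem, the indices $p$ for which $\Gamma_p$ is $\varepsilon_c$-aligned for the other clients have positive density. These $\Gamma_p$ belong to $G$, and their reciprocals have a divergent sum. Choose a finite set $H$ of them, all exceeding $s$, such that $\Lambda=\sum_{\Gamma\in H}s/\Gamma$ is as large as desired.

For $p\ne p'$, the ratio $\Gamma_p/\Gamma_{p'}=(p+\phi_1)/(p'+\phi_1)$ is irrational. By equidistribution on the two-dimensional torus, the events $\{(t-b)\bmod\Gamma\le s\}$ for $\Gamma\in H$ are asymptotically pairwise independent, with limiting probabilities $s/\Gamma$. Chebyshev's inequality bounds the upper limit of the probability that none occurs by $1/\Lambda$.

For large $\tau$, each of these events implies $W(t)\le s$. Let $\Lambda\to\infty$, and then average over the edge by dominated convergence. ∎

*Lemma 3:* Let $n\ge1$. For almost every $\mu\in(0,\infty)^n$, every $\beta$, every $\delta>0$ and all sufficiently small $\varepsilon$, the interval $[L,2L]$ with $L=\varepsilon^{-(n-1)-\delta}$ contains an $\varepsilon$-aligned point.

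*Proof:* By the Borel–Cantelli lemma, almost every $\nu$ satisfies $|k\cdot\nu|\ge c_\eta|k|^{-(n-1)-\eta}$ for all $k\ne0$ and all $\eta>0$. In (5), take $r=\varepsilon$, and let $\chi$ and $w$ be rescalings of fixed smooth bumps, with $w$ supported in $[L,2L]$. For every $A$,

$$|\hat\chi(k)|\le C_A(1+\varepsilon|k|)^{-A},\qquad|\hat w(\xi)|\le C_A(1+L|\xi|)^{-A}.$$

For small enough $\eta$, all $0<|k|\le\varepsilon^{-1-\eta}$ satisfy $L|k\cdot\nu|\ge c\,\varepsilon^{-\delta/2}$. The left side of (5) is then at most

$$C\varepsilon^{A\delta/2-n(1+\eta)}+C\varepsilon^{\eta(A-n)-n}.$$

For large $A$ this tends to zero, so (5) fails. ∎

### B. Large Networks

*Theorem 1:* Under Assumption 1, let every edge serve $n\ge2$ clients. There is an $\varepsilon_0>0$, depending only on $n$ and the densities, such that the following hold for fixed $\varepsilon_c\in(0,\varepsilon_0]$ and $\varepsilon_e>0$.

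(a) The shortest round has order $M$ in probability:

$$\lim_{K\to\infty}\liminf_{M\to\infty}\Pr\left(M/K\le T_{\rm pad}\le T_{\rm un}\le KM\right)=1.$$

(b) With probability tending to one as $M\to\infty$, the flat network on the same $N$ clients has no feasible round of length at most $2^N$.

(c) The conclusion of (b) also holds for the two-tier network if (2) and (3) are replaced by the bound on accumulated waiting

$$\frac1N\sum_i\sum_{j\in\mathcal A_i}\bigl[t-b_i-q_i(p_j\mu_j+\beta_j)\bigr]\le\varepsilon_c.$$

*Proof:* *Upper bound in (a).* Draw $t$ uniformly from $[KM,2KM]$, where $K$ is large. If $\sum_iW_i(t)\le M\varepsilon_e$, let each edge use its best choice and lower $t$ to the last arrival. This gives an unpadded feasible schedule.

For $M\ge K$, Lemma 1 and a union bound give

$$\Pr\left(\max_iW_i(t)>M\right)\le CK^{-1/6}.$$

For a large fixed $S$, the same lemma gives

$$\mathbb E\min\{W_i(t),M\}\le\int_0^S\Pr(W_i(t)>s)\,ds+C\int_S^M\left(s^{-7/6}+s^{-5/6}(KM)^{-1/6}\right)ds.$$

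The first term vanishes as $M\to\infty$ by Lemma 2. The second is at most $CS^{-1/6}+CK^{-1/6}$. Letting $S\to\infty$ and applying Markov's inequality, we obtain

$$\limsup_{M\to\infty}\Pr(T_{\rm un}>2KM)\le C(1+1/\varepsilon_e)K^{-1/6}.$$

*Lower bound in (a).* Put $d=1/(4C_0)$ and require $\varepsilon_0<d/(2n)$. Take two clients of one edge, and let $x\ge1$. Consider the event that $|\mu_1-\mu_2|\le d\mu_-/(2x)$ and that $\beta_2$ is not $d$-close for client 1.

This event has probability at least $c/x$. For the first condition, divide $[\mu_-,\mu_+]$ into $O(x)$ short cells and apply the Cauchy–Schwarz inequality. By (4), the second condition has conditional probability at least $1/2$.

On this event, each completion time $p\mu_2+\beta_2\le x$ is within $d/2$ of $p\mu_1+\beta_2$. It is therefore at distance at least $d/2$ from every completion time of client 1. Constraint (2) requires a distance of at most $n\varepsilon_c<d/2$, so this edge has no feasible round of length at most $x$. Taking $x=M/K$ and using the independence of the edges,

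$$\Pr(T_{\rm pad}\le M/K)\le(1-cK/M)^M\le e^{-cK}.$$

*Parts (b) and (c).* Write $\varepsilon=\varepsilon_c$. Given a schedule as in (c) with $t\le2^N$, round $t$ up to $t'\in\varepsilon\mathbb Z$. Then

$$\sum_iq_i\sum_{j\in\mathcal A_i}r_j\!\left(\frac{t'-b_i}{q_i}\right)\le2N\varepsilon.$$

For fixed $t'$ and $q_1,\dots,q_M$, the remainders are conditionally independent, and each satisfies $\mathbb E\,e^{-q_ir_j/\varepsilon}\le C_0\varepsilon/q_i$. By Markov's inequality and a union bound, the probability that some choice of the $q_i$ works at $t'$ is at most

$$e^{2N}\Bigl(\sum_{q\ge1}(C_0\varepsilon/q)^n\Bigr)^M\le(2e^2C_0\varepsilon)^N.$$

This is at most $4^{-N}$ if $\varepsilon_0\le1/(8e^2C_0)$. There are at most $2^N/\varepsilon+1$ values of $t'$, which proves (c). The same calculation with all $q_i=1$ and $b_i=0$ proves (b). ∎

Parts (a) and (c) show that the edge tier spreads the waiting over many barriers and does not remove it. Lemma 2 supplies no rate, so we do not obtain an explicit network size at which the linear regime begins.

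### C. Vanishing Tolerances

*Theorem 2:* Fix $M\ge2$ and sizes $n_1\ge\dots\ge n_M\ge1$ with $n_1\ge2$. Define

$$\theta_k=\frac{n_1+2(n_2+\dots+n_k)}{k}-1,\qquad\theta=\max_{1\le k\le M}\theta_k.$$

Let $\varepsilon_c=\varepsilon_e=\varepsilon$. For Lebesgue-almost every positive choice of $(\mu_j,\beta_j,b_i)$,

$$\lim_{\varepsilon\to0}\frac{\log T_{\rm un}}{\log(1/\varepsilon)}=N-1,\qquad\lim_{\varepsilon\to0}\frac{\log T_{\rm pad}}{\log(1/\varepsilon)}=\theta.$$

*Proof:* Both lengths are monotone in $\varepsilon$, so it suffices to take $\varepsilon=2^{-l}$. Fix a small $\delta>0$. Along this sequence, events of probability $O(\varepsilon^\delta)$ almost surely occur only finitely often.

For the lower bounds, we draw all parameters uniformly from an arbitrary compact interval in $(0,\infty)$, so that (4) applies. In a feasible schedule, each client waits at most $N\varepsilon$ and each edge at most $M\varepsilon$.

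*Step 1: unpadded upper bound.* Set every $q_i=1$ and apply Lemma 3 to all $N$ clients, with offsets $\beta_j+b_i$. All the quantities $p_j\mu_j+\beta_j+b_i$ then lie in one interval of length $\varepsilon$. Hence $T_{\rm un}\le2\varepsilon^{-(N-1)-\delta}$.

*Step 2: unpadded lower bound.* Suppose a schedule has $t\le\tau=\varepsilon^{-(N-1)+2\delta}$, and round $t$ up to $t'\in\varepsilon\mathbb Z$. The point $(t'-b_i)/q_i$ is $(M+1)\varepsilon/q_i$-close for the last client of edge $i$. It is $3N\varepsilon$-close for the other clients of that edge.

Sum (4) over the identity of the last client and over $q_i\le C\tau$. For fixed $t'$, edge $i$ meets these conditions with probability at most $C\varepsilon^{n_i}\log\tau$. Therefore

$$\Pr(T_{\rm un}\le\tau)\le C(\tau/\varepsilon)\,\varepsilon^N\log^M\tau=O(\varepsilon^\delta).$$

*Step 3: padded lower bound.* If edge $i$ satisfies (2) with $\Gamma_i\le\ell$, then some completion time of its first client is at most $\ell$ and is $N\varepsilon$-close for its other clients. This has probability at most $C\ell\varepsilon^{n_i-1}$. Outside an event of probability $O(\varepsilon^\delta)$, every schedule with $t\le\tau=\varepsilon^{-\theta+2\delta}$ thus has

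$$q_i\le\tau\varepsilon^{n_i-1-\delta}\quad\text{for all }i.\tag{6}$$

Choose $k$ with $\theta_k=\theta$. Among edges $1,\dots,k$, let $a$ have the smallest frequency $q_a$. Let $y=p\mu+\beta$ be the completion time used by its first client, and put $t'=q_ay+b_a$. Then

$$0\le t-t'\le q_aN\varepsilon+M\varepsilon.$$

The point $y$ is $N\varepsilon$-close for the other clients of edge $a$. For $i\le k$ with $i\ne a$, the inequality $q_i\ge q_a$ shows that $(t'-b_i)/q_i$ is $3N\varepsilon$-close for every client of edge $i$.

For fixed integer choices, these test points do not depend on the $\beta_j$ of the clients being tested. There are $O(\tau\log\tau)$ pairs $(p,q_a)$, and (6) limits the other frequencies. By (4), the total probability is at most

$$C\sum_{a\le k}\tau\log\tau\;\varepsilon^{n_a-1}\prod_{i\le k,\ i\ne a}\tau\varepsilon^{2n_i-1-\delta}\le C\tau^k\log\tau\;\varepsilon^{k\theta-(k-1)\delta}=O(\varepsilon^\delta).$$

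Here we used $n_a\le n_1$ and $\sum_{i\le k}(2n_i-1)-n_1=k\theta$.

*Step 4: padded upper bound.* Fix parameters for which Lemma 3 holds at every edge. Multiply all client times of edge $i$ by $\lambda_i$, where the $\lambda_i$ are independent and uniform on $[1,2]$. We prove the bound for almost every $\lambda$. By Fubini's theorem, and because scaling preserves null sets, it then holds for almost every network.

Before scaling, edge $i$ has an $\varepsilon/4$-aligned point $x_i\asymp\varepsilon^{-(n_i-1)-\delta}$. Put $g_i=\lambda_i(x_i+\varepsilon/8)$. After scaling, every $\Gamma_i$ with $|\Gamma_i-g_i|\le\varepsilon/8$ is a padded round length that satisfies (2).

For $i\ge2$, let $a_i=\max\{0,2n_i-1-\theta\}$. Since the sizes are sorted,

$$n_1-1+\sum_{i\ge2}a_i=\max_k\,[\theta+k(\theta_k-\theta)]=\theta.\tag{7}$$

Also, $n_1\ge2$ gives $\theta\ge\theta_2\ge n_i$ for $i\ge2$.

Set $\rho_i=\varepsilon^{a_i+3\delta}$ and $Q=\prod_{i\ge2}\rho_i^{-1}$. Minkowski's linear forms theorem [9] gives integers $q_1,\dots,q_M$ with

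$$1\le q_1\le Q,\qquad|q_1g_1/g_i-q_i|\le\rho_i\quad(i\ge2).\tag{8}$$

We also need $q_1$ to be large. Given $\lambda_1$ and a fixed $q_1\ge1$, each number $q_1g_1/g_i$ has the form $A_i/\lambda_i$ with $A_i\ge c$. These numbers are independent, and each lies within $\rho_i$ of an integer with probability at most $C\rho_i$. Hence (8) has a solution with $q_1\le\varepsilon^\delta Q$ with probability $O(\varepsilon^\delta)$.

Almost surely, then, $q_1>\varepsilon^\delta Q$ for all small dyadic $\varepsilon$. By (7),

$$c\,\varepsilon^{-\theta-3\delta}\le q_1g_1\le C\varepsilon^{-\theta-3M\delta},\qquad q_i\ge c\,\varepsilon^{n_i-1-\theta-2\delta}\quad(i\ge2).$$

In particular, all frequencies are positive. Put $t=q_1g_1+b_1$ and $\Gamma_i=(t-b_i)/q_i$, so that no edge waits at the cloud. We have $\Gamma_1=g_1$, and for $i\ge2$,

$$|\Gamma_i-g_i|\le\frac{\rho_ig_i+|b_1-b_i|}{q_i}\le\frac{C\varepsilon^{n_i-\theta}}{q_i}\le C\varepsilon^{1+2\delta}\le\frac\varepsilon8.$$

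The second inequality uses $a_i\ge2n_i-1-\theta$ and $\theta\ge n_i$. The schedule is therefore feasible, and $T_{\rm pad}\le C\varepsilon^{-\theta-3M\delta}$.

Letting $\delta\to0$ along a sequence completes the proof. ∎

*Corollary 1:* For $N>M\ge2$, every choice of edge sizes has $\theta\ge2N/(M+1)-1$. Equality holds exactly when $n_1=2n_2=\dots=2n_M$. Equal sizes give the larger value $N(2M-1)/M^2-1$.

*Proof:* The terms $k=1$ and $k=M$ give $\theta+1\ge n_1$ and $M(\theta+1)\ge2N-n_1$. Adding these proves the bound.

Equality forces $\theta+1=n_1=2N/(M+1)$. The term $k=2$ then gives $n_2\le n_1/2$, and the sizes sum to $N$ only if $n_i=n_1/2$ for all $i\ge2$. The converse and the value for equal sizes follow by substitution. ∎

## VI. Computing the Shortest Round: Algorithm and Complexity

### A. An Exact Sweep

The following procedure finds an optimal unpadded schedule whenever $T_{\rm un}\le B$.

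**Algorithm 1: Shortest Unpadded Round.**

1. At each edge $i$, list all client completion times $\Gamma\le B$.
2. For each, set $p_j=\lfloor(\Gamma-\beta_j)/\mu_j\rfloor$. Keep $\Gamma$ if all $p_j\ge1$ and (2) holds.
3. For each retained $\Gamma$, list the arrivals $q\Gamma+b_i\le B$ with $q\ge1$.
4. Scan the arrivals of all edges in increasing order, processing ties together. Maintain the latest arrival $t_i$ of each edge.
5. Stop at the first time $t$ when every $t_i$ exists and $\sum_i(t-t_i)\le M\varepsilon_e$.

For a given $\Gamma$, the floor choice minimizes every client's wait. For a given $t$, the latest arrival minimizes every edge's wait. An unpadded round ends at an arrival, so the procedure is exact.

With bounded edge sizes and step times bounded below, each edge lists $O(B\log B)$ arrivals. The total cost is $O(MB\log^2(MB))$ arithmetic operations. In the setting of Theorem 1, doubling $B$ until success takes $O(M^2\log^2M)$ operations in probability.

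### B. Hardness With Four Clients

The dependence on $B$ cannot be made polylogarithmic unless P = NP.

*Theorem 3:* For rational input written in binary, deciding whether $T_{\rm un}\le B$ is NP-complete, and so is deciding whether $T_{\rm pad}\le B$. Both remain NP-complete with four edges, one client per edge and $\varepsilon_c=\varepsilon_e=0$. For flat networks with any fixed number of clients, the problem is solvable in polynomial time for all tolerances.

*Proof:* Given the frequencies, feasibility is a direct check in the unpadded model and a linear program in the padded model. Both problems are therefore in NP. The flat problem is a mixed-integer linear program with $N$ integer variables, which is polynomial for fixed $N$ by Lenstra's theorem [15].

For hardness, we use the theorem of Manders and Adleman [16]. Given integers $0\le a<m$ and $z\ge1$, it is NP-complete to decide whether some integer $x$ with $1\le x\le z$ satisfies $x^2\equiv a\pmod m$. Define

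$$Y=3zm,\quad H=(Y+z)(Y+z-1),\quad D=2mH+1,\quad B=DH+Y+z,$$

and consider the following network.

| Edge | Step time $\mu$ | Client upload $\beta$ | Edge upload $b$ |
|---|---|---|---|
| 1 | $D$ | $1$ | $0$ |
| 2 | $D$ | $1$ | $1$ |
| 3 | $D$ | $1$ | $DY(Y-1)+Y$ |
| 4 | $m$ | $m$ | $a$ |

With zero tolerances the two models coincide. Suppose $t\le B$ is feasible. The first three edges give

$$t=Dp_1q_1+q_1=Dp_2q_2+(q_2+1)=D\bigl[p_3q_3+Y(Y-1)\bigr]+(q_3+Y).$$

Since $t<D(H+1)$, we have $q_1,q_2,q_3\le H$. All three remainders are therefore below $D$. Writing $t=DP+y$ with $0\le y<D$, we obtain

$$P\le H,\qquad q_1=y,\qquad q_2=y-1,\qquad y=q_3+Y>Y.$$

Both $y$ and $y-1$ divide the positive integer $P$, so $y(y-1)$ divides it. Because $Y\ge3z$, we have $2y(y-1)>2Y^2>H$. Thus $P=y(y-1)$, and $y=Y+x$ with $1\le x\le z$.

Now $D\equiv1$ and $Y\equiv0\pmod m$, so $t\equiv y^2\equiv x^2\pmod m$. Edge 4 forces $t\equiv a\pmod m$, and hence $x$ solves the congruence.

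Conversely, given a solution $x$, put $y=Y+x$ and $t=Dy(y-1)+y\le B$. Choose $(p_i,q_i)$ for the four edges as

$$(y-1,\ y),\qquad(y,\ y-1),\qquad(y+Y-1,\ x),\qquad\left(\frac{t-a}{m}-1,\ 1\right).$$

These are positive integers, and every edge arrives exactly at $t$. All numbers in the construction have polynomial bit length. ∎

## VII. Evaluation of the Exponents

The simulations in [3] use 20 clients and four edges. Table I evaluates Theorem 2 at this size with full participation. The entries are exact asymptotic exponents for almost every choice of times, and no experiments are reported.

**TABLE I. Exponent of the shortest round as $\varepsilon\to0$.**

| Clients per edge | Unpadded | Padded |
|---|---|---|
| 5, 5, 5, 5 (as in [3]) | 19 | 7.75 |
| 8, 4, 4, 4 | 19 | **7** |
| 11, 3, 3, 3 | 19 | 10 |
| 9, 9, 1, 1 | 19 | 12.5 |

Replacing the maxima of the time model by the inequalities of P1 changes the exponent from 19 to 7.75. The two formulations are therefore far from equivalent once waiting constraints are imposed.

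The best association is unbalanced. The large edge can set the global deadline from one of its own suitable round lengths. The others must fit that deadline by accumulating small amounts of padding.

Even the best exponent is large, so tolerances far below one local step are impractical at this size. The exact alignments also rely on constant step times, and we do not analyze jitter within a round.

## VIII. Conclusion

We studied when the waiting constraints of weakly synchronous CEC-FL can be satisfied. For random networks with a fixed edge size and small fixed per-barrier tolerances, the edge tier reduces the shortest round from exponential to linear in the number of clients. For almost every fixed network covered by Theorem 2, we determined its exponent as the tolerances vanish, with and without padding. The products of frequencies that make shorter rounds possible also make the exact problem NP-complete with four clients.
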